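# How Many Bits Does a Multi-view Bottleneck Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When two views are nearly redundant about a target, a view can be shrunk before any label is seen. Sridharan and Kakade [2008] describe two ways to do so. One keeps the $k$ directions whose canonical correlation exceeds a cutoff $\gamma$. The other passes to an Information Bottleneck variable of lower entropy. We ask how the two are related: given $k$, how much entropy does one representation need in order to serve every redundant target?

Fix $1/2\le\gamma<\rho<1$, and let $j$ be the largest integer with $\rho^j>\gamma$. We show that, for every distribution on finite views, all canonical variates of correlation at least $\rho$ can be recovered to any fixed accuracy from one variable of entropy $O(k^{1/j})$. This order is optimal.

For the square loss and targets with redundancy $\epsilon$, it follows that regret $R\epsilon$ costs $\Theta(k^{1/j})$ bits whenever $4/(1-\gamma^{1/j})<R<4/(1-\gamma^{1/(j+1)})$. We also determine, up to absolute constants, the worst-case trade-off for bounded losses on arbitrary label spaces.

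## 1 Introduction

Sridharan and Kakade [2008] justify canonical correlation analysis (CCA) by showing that little predictive power is lost when weakly correlated directions are dropped. They close by proposing the Information Bottleneck of Tishby et al. [1999] as another reduction, attractive for its lower entropy. They do not bound that entropy, and the exact bottleneck can be arbitrarily large even when CCA keeps only the constant function (Example 2).

One might expect $k$ uncorrelated coordinates to need about $k$ bits. Canonical variates can be much cheaper, because products of highly correlated variates tend to be correlated too. If the leading variates contained $b$ independent bits, their $j$-fold products should supply about $b^j$ further variates, forcing $b^j\lesssim k$. This count is elementary for product distributions. We prove that its conclusion holds in general, with the same thresholds.

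The rest of this section gives the setting and places the results among earlier work.

### 1.1 The Setting

The views $X_1,X_2$ take finitely many values and their joint law is known, as in the transductive setting of Sridharan and Kakade [2008]. No bound depends on the number of values. Logarithms are natural. We consider all targets that obey their condition.

**Assumption 1 (Redundancy)** *The target $Y$ satisfies $I(Y:X_2|X_1)\le\epsilon$ and $I(Y:X_1|X_2)\le\epsilon$.*

An *encoder* is a finite-valued variable $Z$ computed from $X_1$ and independent randomness. It may be designed using the law of the views, but not using the target, the loss or $\epsilon$. Its *regret* for a loss $\ell$ is

$$\mathrm{Reg}(Z)=\inf_g E\,\ell(g(Z),Y)-\inf_g E\,\ell(g(X_1,X_2),Y).$$

Our upper bounds control $H(Z)$. Our lower bounds hold for the smaller quantity $I(Z:X_1)$, which is the one the Information Bottleneck minimizes.

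### 1.2 Compression without Labels

The guarantees for CCA in Kakade and Foster [2007], and for contrastive learning in Tosh et al. [2021] and HaoChen et al. [2021], count real coordinates. Rounding each of $k$ coordinates finely enough for regret $O(\epsilon)$ takes $O(k\log(1/\epsilon))$ bits.

Other work counts information directly. Chechik et al. [2005] solve the bottleneck for Gaussian views. Painsky et al. [2020] and Federici et al. [2020] propose information-constrained objectives for general views. Closest to our question, Dubois et al. [2021] find the rate needed for all *exactly* invariant tasks. That corresponds to $\epsilon=0$, where it suffices to encode a connected component, at cost at most $\log k$.

We determine the worst-case rate under approximate redundancy. For the cutoff $\gamma=1/2$ and the square loss, Theorem 3 gives the following, with thresholds rounded.

| Regret $R\epsilon$ required for all targets and all $\epsilon$ | Entropy needed |
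|---|---|
| $R<8$ | no bound in terms of $k$ |
| $8<R<13.66$ | $\Theta(k)$ |
| $13.66<R<19.39$ | $\Theta(k^{1/2})$ |
| $19.39<R<25.14$ | $\Theta(k^{1/3})$ |

We know of no earlier general bound that is sublinear in $k$ for a fixed $R$.

### 1.3 Quantizing Eigenfunctions

Canonical variates are eigenfunctions of a reversible Markov chain, so our question also belongs to spectral graph theory. Kwok et al. [2013, Lemma 3.1] approximate a single real function by one with $O(k)$ steps, with squared error of the order of its energy divided by the $k$-th Laplacian eigenvalue. Our encoders must handle all functions at once. The regularity lemma of Oveis Gharan and Trevisan [2013] approximates a graph in cut norm using a number of bits per vertex linear in a threshold rank. Higher-order Cheeger inequalities [Lee et al., 2012, Louis et al., 2012] extract sparse cuts from eigenfunctions, without requiring that the eigenfunctions be recoverable. For product distributions, Weiss et al. [2008] already observed that product eigenfunctions are redundant in a hash.

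The proofs borrow several ideas:

- Rank bounds through tensor powers go back to Welch [1974] and Alon [2003]. Barak et al. [2011] relate local to global correlation when few eigenvalues are large.
- Choosing a partition that no cheap refinement improves is the method of regularity lemmas [Frieze and Kannan, 1999, Tao, 2006].
- Our preliminary quantizer uses the radii of Mettu and Plaxton [2003] and Bădoiu et al. [2005], and a ball-shrinking step like that of Andoni and Razenshteyn [2015].

## 2 Compressing the Canonical Variates

### 2.1 Canonical Variates and Energy

We apply CCA to all functions of each view, that is, to their indicator encodings. Write $X=X_1$ and

$$Pf=E\big[\,E[f(X_1)|X_2]\,\big|\,X_1\big].$$

Then $P$ is a positive semidefinite Markov operator, reversible for the law of $X$. Fix a cutoff $\gamma\in[1/2,1)$ throughout.

**Definition 1** *The* canonical variates *are an orthonormal eigenbasis $\phi_i$ of $P$, with eigenvalues $\gamma_i^2$, where $\gamma_i\ge0$. The* CCA dimension *is the number of $i$ with $\gamma_i>\gamma$, counting the constant function. We write $V_\rho$ for the span of the $\phi_i$ with $\gamma_i\ge\rho$, and $\Pi_\rho$ for the projection onto it.*

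For vector-valued functions of $X$, put $\langle F,G\rangle=E[F\cdot G]$ and $\|F\|^2=E|F|^2$. Operators act on each coordinate. The *distortion* and the *energy* of $F$ are

$$D(F|Z)=E\big|F-E[F|Z]\big|^2,$$

$$\mathcal E(F)=D(F|X_2)=\langle F,(1-P)F\rangle=\tfrac12E|F(X)-F(X')|^2,$$

where $X'$ is one step of $P$ from $X$. The square roots of both are seminorms in $F$, bounded by $\|F\|$.

### 2.2 Examples

**Example 1 (Noisy Cube)** Let $X_1,X_2\in\{\pm1\}^d$ consist of $d$ independent pairs of uniform signs, each with correlation $\rho_0$. The canonical variates are the monomials, and those of degree $i$ have correlation $\rho_0^i$. For an integer $1\le j\le\log k$, the *$(k,j)$-cube* has

$$\rho_0=\gamma^{1/(j+1)},\qquad d=\lfloor jk^{1/j}/e\rfloor\ge\max\{j,\;jk^{1/j}/6\}.$$

Its CCA dimension is $\sum_{i\le j}\binom di\le(ed/j)^j\le k$.

**Example 2 (Erasure)** Let $X_1$ be uniform on $N$ symbols. Let $X_2$ equal $X_1$ with probability $p\in(0,1/4]$ and be blank otherwise. All nonconstant variates have correlation $\sqrt p$, so the CCA dimension is $1$. Yet a statistic of $X_1$ that is sufficient for $X_2$ must determine $X_1$, and so has entropy at least $\log N$.

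### 2.3 The Compression Bound

Our main result says that, up to a constant factor, no distribution is harder to compress than the cube.

**Theorem 2 (Compression)** *Fix an integer $j\ge1$, $\rho\in(\gamma^{1/j},1)$ and $\delta\in(0,1)$. There is $K=K(\gamma,j,\rho,\delta)$ such that every distribution of CCA dimension at most $k$ has an encoder with $H(Z)\le Kk^{1/j}$ and*

$$D(f|Z)\le\delta\,\mathcal E(f)\qquad\text{for all }f\in V_\rho.\tag{1}$$

*Conversely, if $\rho\le\gamma^{1/(j+1)}$ and $k\ge e^j$, then on the $(k,j)$-cube every encoder satisfying (1) has $I(Z:X_1)\ge(1-\delta)jk^{1/j}/12$.*

(See the Appendix for the proof.)

The intervals $(\gamma^{1/j},\gamma^{1/(j+1)}]$ cover $(\gamma,1)$, so the order in $k$ is determined for every $\rho$ in that range. The space $V_\rho$ may have dimension as large as $k$. Still, each of its unit vectors is recovered with mean squared error at most $\delta$.

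Splitting an arbitrary $f$ into $\Pi_\rho f$ and the remainder gives

$$\sqrt{D(f|Z)}\le\|f-\Pi_\rho f\|+\sqrt{\delta\,\mathcal E(f)}.\tag{2}$$

Thus $Z$ inherits the approximation guarantee of CCA at cutoff $\rho$. The extra error scales with the energy, which is why one encoder will work for every $\epsilon$.

**Remark 1** The upper bound uses only that $P$ is a reversible Markov operator with nonnegative spectrum. It therefore applies to the lazy random walk on any finite weighted graph.

## 3 Entropy and Regret

### 3.1 The Square Loss

Call an encoder *$R$-accurate* if its square loss regret is at most $R\epsilon$ for every $\epsilon\ge0$ and every target $Y\in[-1,1]$ satisfying Assumption 1. For a given distribution, take the infimum of $H(Z)$ over $R$-accurate encoders. Let $B(k,R)$ be the supremum of this quantity over distributions of CCA dimension at most $k$. Put

$$R_j=\frac4{1-\gamma^{1/j}}.$$

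**Theorem 3 (Square Loss)** *If $R<R_1$, then $B(k,R)=\infty$ for every $k\ge1$. If $R_j<R<R_{j+1}$, then*

$$B(k,R)=\Theta(k^{1/j})\qquad\text{as }k\to\infty,$$

*with constants depending only on $\gamma$ and $R$. Both statements remain true with $I(Z:X_1)$ in place of $H(Z)$.*

(See the Appendix for the proof.)

For comparison, the $k$ unrounded CCA coordinates guarantee regret $R_1\epsilon$ (let $\rho\downarrow\gamma$ in Lemma 11). Since $R_2<2R_1$, less than twice that guarantee is available from $O(\sqrt k)$ bits.

### 3.2 Bounded Losses

The next result gives up the exact thresholds. In return its constants are absolute, so $j$ may grow with $k$.

**Theorem 4 (Bounded Losses)** *There is an absolute constant $C$ with the following property. For every integer $j\ge1$, every distribution of CCA dimension at most $k$ has an encoder with at most $\exp(Cjk^{1/j})$ values such that*

$$\mathrm{Reg}(Z)\le C\sqrt{\frac{j\epsilon}{1-\gamma}}$$

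*for all $\epsilon$, all targets satisfying Assumption 1, and all losses with values in $[0,1]$.*

*Conversely, let $1\le j\le\log k$ and $0<\epsilon\le(1-\gamma)/(4j)$. On the $(k,j)$-cube, every encoder with $I(Z:X_1)\le jk^{1/j}/48$ has $0/1$ regret at least $\frac18\sqrt{j\epsilon/(1-\gamma)}$ for some binary target satisfying Assumption 1.*

(See the Appendix for the proof.)

The label space is arbitrary, and the loss needs no convexity or inverse Lipschitz condition.

## 4 Discussion

### 4.1 Regret versus Shannon Information

The exact bottleneck satisfies $I(Z:Y)\ge I(X_1:Y)-\epsilon$. No entropy bound in terms of $k$ is compatible with such a guarantee. In Example 2, take $Y=X_2$. Assumption 1 holds with $\epsilon$ equal to the binary entropy of $p$, whatever $N$ is. However, $I(X_1:Y)=p\log N$, while $I(Z:Y)\le H(Z)$. This is why we measure the cost of compression by regret.

### 4.2 Scope

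The results concern the size of a representation. They do not say that fewer labels suffice, or that the encoder can be learned efficiently from a sample. The constant $K$ from our proof is large. Theorem 3 leaves open the values $R=R_j$ themselves. In the upper bound of Theorem 2, the restriction $\gamma\ge1/2$ matters for inequality (5) when $j\ge3$ is odd, and we do not know whether the same thresholds hold for all smaller cutoffs.

## A Proofs

Throughout, the CCA dimension is at most $k$, and $\Pi$ projects onto the variates with $\gamma_i>\gamma$. Hence

$$\|F-\Pi F\|^2\le\frac{\mathcal E(F)}{1-\gamma}.\tag{3}$$

A *partition* is a deterministic encoder. Up to relabeling there are finitely many. The letter $C$ denotes absolute constants that may change from line to line.

Lemma 6 reduces the problem to quantizing one vector-valued function. Lemma 8 does so with distortion a large multiple of the energy. Lemmas 9 and 10 are used to reduce that multiple to $\delta$. The last two lemmas concern targets.

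**Lemma 5 (Rank)** *Let $A$ be a random vector with finitely many values in a Hilbert space, and let $A'$ be an independent copy. For any subspace $\mathcal S$ of dimension at most $k$,*

$$E|\mathrm{proj}_{\mathcal S}A|^2\le\big(k\,E(A\cdot A')^2\big)^{1/2}.$$

*If $A$ is a function of $X$, then $\Pi A$ takes values in a subspace of dimension at most $k$, and $\|\Pi A\|^2$ obeys the same bound.*

**Proof:** Let $M=E[A\otimes A]$. The left side is $\mathrm{tr}(\mathrm{proj}_{\mathcal S}M)\le\sqrt k\,\|M\|_{HS}$, and $\|M\|_{HS}^2=E(A\cdot A')^2$.

For the second claim, the values of $\Pi A$ lie in the span $\mathcal S$ of the vectors $E[\phi_iA]$ with $\gamma_i>\gamma$. So $\|\Pi A\|^2=\langle\mathrm{proj}_{\mathcal S}A,\Pi A\rangle$, which gives $\|\Pi A\|\le\|\mathrm{proj}_{\mathcal S}A\|$. ■

**Lemma 6 (Mixing Partitions)** *Let $V$ be a space of functions of dimension at most $k$, and let $\mathcal H$ be a family of partitions. Suppose every finite tuple $F$ of functions in $V$ has some $h\in\mathcal H$ with $D(F|h)\le c\,\mathcal E(F)$. Then there are $h_1,\dots,h_{k^2+1}\in\mathcal H$ and an independent random index $\omega$ such that $Z=(\omega,h_\omega(X))$ satisfies $D(f|Z)\le c\,\mathcal E(f)$ for all $f\in V$.*

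**Proof:** Consider the quadratic forms $Q_h=D(\cdot|h)-c\,\mathcal E(\cdot)$ on $V$. If their convex hull missed the negative semidefinite cone, some linear functional would be positive on every $Q_h$ and nonpositive on the cone. Such a functional has the form $Q\mapsto\sum_iQ(f_i)$, and $F=(f_i)_i$ would contradict the hypothesis.

So some convex combination of the $Q_h$ is negative semidefinite. By Carathéodory's theorem it needs at most $k^2+1$ terms. Let $\omega$ follow its weights. ■

For $a\in\mathbb R^n$, define the Gaussian feature map

$$\kappa(a)=e^{-|a|^2/2}\bigoplus_{m\ge0}\frac{a^{\otimes m}}{\sqrt{m!}}.$$

It satisfies $\kappa(a)\cdot\kappa(b)=e^{-|a-b|^2/2}$, so it has unit norm and is $1$-Lipschitz.

**Lemma 7 (Packing)** *Let $j\ge1$ be an integer, and let $T\subset\mathbb R^n$ be finite with pairwise distances greater than $32\sqrt j$. Suppose all of $\kappa(T)$ lies within distance $1/2$ of a subspace $\mathcal S$ of dimension at most $k$. Then $\log|T|\le Cjk^{1/j}$.*

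**Proof:** Each $\kappa(a)$ has squared projection at least $3/4$ on $\mathcal S$. For independent uniform $a,b\in T$, Lemma 5 gives $Ee^{-|a-b|^2}\ge1/(2k)$. Hence some ball of squared radius $\log(4k)$ contains at least a $1/(4k)$ fraction of $T$.

Put $\theta=(18k)^{-1/(4j)}$. We claim that if $T'\subseteq T$ lies in a ball of squared radius $r^2>256j$, then at least a $1/(72k)$ fraction of $T'$ lies in a ball of squared radius $(1-\theta^2/2)r^2$.

The existence of $\mathcal S$ depends only on the Gram matrix of $\kappa(T)$, which is translation invariant. So we may center the ball at $0$. If at least half of $T'$ has $|a|^2\le r^2/2$, the claim holds. Otherwise let $T''$ consist of the remaining points.

For $a\in T''$, let $\kappa^+(a)$ be the part of $\kappa(a)$ of degree at least $2j$. The omitted part has squared norm $\Pr(\mathrm{Poisson}(|a|^2)<2j)$. As $|a|^2>128j$, Chebyshev's inequality bounds this by $1/16$. Therefore

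$$|\mathrm{proj}_{\mathcal S}\kappa^+(a)|^2\ge(\sqrt3/2-1/4)^2\ge1/3.$$

The series for $\kappa$ also gives $|\kappa^+(a)\cdot\kappa^+(b)|\le|\cos(a,b)|^{2j}$. By Lemma 5, independent uniform $a,b\in T''$ have $E\cos(a,b)^{4j}\ge1/(9k)$. So $|\cos(a,b)|\ge\theta$ with probability at least $1/(18k)$.

Fixing $a$ and a sign, we obtain a unit vector $v$ such that $b\cdot v\ge t:=\theta r/\sqrt2$ for at least a $1/(36k)$ fraction of $b\in T''$. These points satisfy $|b-tv|^2\le r^2-t^2$, which proves the claim.

Let $x=\log(72k)/j$, so that $\theta^{-2}\le e^{x/2}$. After at most $1+2xe^{x/2}$ applications of the claim, the squared radius is at most $256j$. The ball then contains at most one point of $T$. Thus

$$\log|T|\le jx\,(2+2xe^{x/2})\le Cje^x\le Cjk^{1/j}.\qquad■$$

**Lemma 8 (Coarse Quantizer)** *For every integer $j\ge1$ and every $\mathbb R^n$-valued function $F$ of $X$, there is a partition $h$ with at most $\exp(Cjk^{1/j})$ cells and $D(F|h)\le C\Delta$, where $\Delta=j\mathcal E(F)/(1-\gamma)$.*

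**Proof:** If $\mathcal E(F)=0$, then $F$ is constant on each connected component of $P$, and there are at most $k$ components. So assume $\Delta>0$. For a parameter $\tau>0$, define

$$r(a)=\min\{r>0:\ r^2\Pr(|F-a|\le r)\ge\tau\}.$$

Inclusion of balls shows that this function is $1$-Lipschitz.

*Choosing centers.* Go through the values $a$ of $F$ in nondecreasing order of $r(a)$. Make $a$ a center if no earlier center is within $4r(a)$. Assigning each value to its nearest center gives a partition $h$ with $D(F|h)\le16Er(F)^2$.

The balls of radius $r(c)$ about the centers $c$ are disjoint. Every value $b$ in the ball about $c$ has $r(b)\ge\frac34r(c)$. Otherwise $b$ would have been processed before $c$, leaving a center within $4r(b)+r(c)<4r(c)$ of $c$. Each ball therefore contributes at least $9\tau/16$ to $Er(F)^2$. We have shown

$$D(F|h)\le16\,Er(F)^2,\qquad\#\text{cells}\le\frac{2\,Er(F)^2}{\tau}.\tag{4}$$

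*Bounding the radii.* For $m\in\mathbb Z$, let $\chi_m$ be the tent function supported on $[2^{m-1},2^{m+1}]$ with peak $\chi_m(2^m)=2^m$. Each is $2$-Lipschitz. At any $r>0$ at most two are nonzero, and $\sum_m\chi_m(r)=r$. Set $\lambda=128\sqrt j$ and

$$\Psi(a)=\bigoplus_m\chi_m(r(a))\,\kappa(\lambda2^{-m}a).$$

Each summand is $(2+\lambda)$-Lipschitz, and at most four summands differ between any two points. Hence $\mathcal E(\Psi\circ F)\le Cj\mathcal E(F)$. By (3) and Lemma 5, some subspace $\mathcal S$ of dimension at most $k$ satisfies $E\,\mathrm{dist}(\Psi(F),\mathcal S)^2\le C\Delta$.

Call a value $a$ *captured* if $\mathrm{dist}(\Psi(a),\mathcal S)\le r(a)/4$. Values that are not captured contribute at most $C\Delta$ to $Er(F)^2$. Give each captured value a *level* $m$ with $\chi_m(r(a))\ge r(a)/2$.

At most $4k$ levels occur. Indeed, for captured $a$ the unit vector $\Psi(a)/|\Psi(a)|$ has squared projection at least $3/4$ on $\mathcal S$. These vectors are orthogonal when their levels differ by at least $3$. So each residue class modulo $3$ contains at most $4k/3$ levels.

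At level $m$, the vectors $\kappa(\lambda2^{-m}a)$ lie within $1/2$ of the projection of $\mathcal S$ onto the $m$-th summand. Take a maximal set of captured values of this level with pairwise distances greater than $2^m/4$. By Lemma 7 it has at most $N=\exp(Cjk^{1/j})$ points.

Since $2^m/4\le r(a)/2$, the balls of radius $r(a)/2$ about these points cover the level. Each ball has probability less than $4\tau/r(a)^2$, and $r\le\frac32r(a)$ on it. So each contributes at most $9\tau$. Altogether,

$$Er(F)^2\le C\Delta+36kN\tau.$$

Take $\tau=\Delta/(kN)$ in (4), and note that $\log k\le jk^{1/j}$. ■

The following quantity measures how well a short list of directions can describe a function $U$:

$$\|U\|_\diamond^2=\sup_{M\ge1}\ \sup_{|c_1|=\dots=|c_M|=1}\frac{E\max_i(U\cdot c_i)^2}{3+\log M}.$$

Jensen's inequality and stationarity give $\|PU\|_\diamond\le\|U\|_\diamond$.

**Lemma 9 (Residuals)** *Let $\tau>0$, and let $Z=h(X)$ minimize $D(F|Z)+\tau H(Z)$ over partitions. Put $G=E[F|Z]$ and $U=F-G$. Then $\|U\|_\diamond^2\le4\tau$, and for every integer $t\ge1$,*

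$$|\langle U,(1-P^t)G\rangle|\le\sqrt{2t\,\tau H(Z)\,\mathcal E(G)}.$$

**Proof:** Let $W$ be any finite-valued variable jointly distributed with $X$. We first show that $E\big|E[U|Z,W]\big|^2\le\tau H(W)$.

If $W$ is a function of $X$, the left side is the decrease in distortion on refining $Z$ to $(Z,W)$, and the bound follows from minimality. In general, represent $W$ as $w(X,\omega)$ with $\omega$ independent of $X$. Apply the bound for each $\omega$, average, and use Jensen's inequality and $H(W|\omega)\le H(W)$.

It follows that every vector $A$ determined by $(Z,W)$ satisfies

$$|E[U\cdot A]|^2\le\tau H(W)\,E|A|^2.\tag{$*$}$$

Given unit vectors $c_1,\dots,c_M$, let $\xi=\max_i|U\cdot c_i|$ and $g=E\xi^2$. We may assume $g>0$. Let $W$ record a maximizing index $i$, the sign of $U\cdot c_i$, and $N=\lceil\xi/\sqrt g\rceil$. The nonnegative integer $N$ has mean at most $2$, so comparison with the geometric law gives $H(N)\le2$. Thus $H(W)\le3+\log M$.

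Take $A=\pm\sqrt g\,Nc_i$ with the recorded sign. Then $E[U\cdot A]\ge g$ and $E|A|^2\le4g$. Now $(*)$ gives $g\le4\tau(3+\log M)$, which is the first claim.

For the second, let $X^{(t)}$ be $t$ steps of $P$ from $X$. Take $W=h(X^{(t)})$ and $A=G(X)-G(X^{(t)})$. Then $H(W)=H(Z)$ and $E[U\cdot A]=\langle U,(1-P^t)G\rangle$. Also $E|A|^2=2\langle G,(1-P^t)G\rangle\le2t\,\mathcal E(G)$. Apply $(*)$. ■

The next lemma is the source of the exponent $1/j$.

**Lemma 10 (Contraction)** *Let $\sigma=\gamma^{2/j}$ and $\sigma<\sigma_1<1$. There is $K_1=K_1(\gamma,j,\sigma_1)$ such that, for all vector-valued $U$ and all integers $t\ge1$,*

$$\|P^tU\|\le\sigma_1^t\|U\|+K_1k^{1/(2j)}\|U\|_\diamond.$$

**Proof:** It suffices to treat $t=1$. Since $P$ does not increase $\|\cdot\|_\diamond$, iterating that case costs only a factor $1/(1-\sigma_1)$ in $K_1$. Normalize $\|U\|=1$. Write $\hat U=U/|U|$, taken to be $0$ where $U=0$, and set $\Psi_U=|U|\,\hat U^{\otimes j}$. Then $\|\Psi_U\|=1$.

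*Passing to the tensor power.* For $c\in[-1,1]$,

$$c^j\ge\sigma^j+j\sigma^{j-1}(c-\sigma).\tag{5}$$

Convexity gives this when $j=1$, when $j$ is even, or when $c\ge0$. For odd $j\ge3$, the function $c^j$ is concave on $[-1,0]$, so only $c=-1$ remains to be checked. There (5) reads $(j-1)\sigma^j+j\sigma^{j-1}\ge1$, which holds because $\sigma^j\ge1/4$.

Let $\|G\|=1$. Apply (5) with $c=\hat U(X)\cdot\hat G(X')$, multiply by $|U(X)||G(X')|$, and take expectations. This weight has mean at most $1$, so

$$\langle U,PG\rangle\le\Big(1-\frac1j\Big)\sigma+\frac{\langle\Psi_U,P\Psi_G\rangle}{j\sigma^{j-1}}.$$

Moreover $\langle\Psi_U,P\Psi_G\rangle\le\|P\Psi_U\|\le\sigma^j+\|\Pi\Psi_U\|$. Maximizing over $G$ gives

$$\|PU\|\le\sigma+4\|\Pi\Psi_U\|.\tag{6}$$

*A moment bound.* Let $\nu$ be the law of $\hat U(X)$ when the law of $X$ is reweighted by $|U|^2$. Define

$$s(u)=\big(E_{c\sim\nu}(u\cdot c)^{2j}\big)^{1/j}.$$

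We claim that $Es(U)\le Cj^2\|U\|_\diamond^2$.

Let $\xi\ge0$ be a bounded variable, and let $q_m$ be the expected maximum of $2^m$ independent copies. Then $\Pr(\xi>2q_m)\le2^{-m}$. Otherwise the maximum would exceed $2q_m$ with probability at least $1-1/e$, contrary to Markov's inequality. Almost surely, therefore,

$$\xi\le2q_0+\sum_{m\ge0}2q_{m+1}\mathbb 1\{\xi>2q_m\},$$

and so $(E\xi^j)^{1/j}\le4\sum_{m\ge0}2^{-m/j}q_m$.

Apply this to $\xi=(U(x)\cdot c)^2$ for each $x$, and average over $x$. The copies of $c$ are independent of $X$, so

$$Es(U)\le4\sum_{m\ge0}2^{-m/j}(3+m)\|U\|_\diamond^2\le Cj^2\|U\|_\diamond^2.$$

*Bounding the projection.* For $\beta>0$, let $\Omega=\{x:\ s(\hat U(x))\le\beta k^{-1/j}\}$. For every $x$,

$$E\big(\Psi_U(x)\cdot\Psi_U(X)\big)^2=|U(x)|^2s(\hat U(x))^j.$$

Lemma 5 therefore gives $\|\Pi(\mathbb 1_\Omega\Psi_U)\|^2\le\beta^{j/2}$. Outside $\Omega$ we have $|\Psi_U|^2=|U|^2\le k^{1/j}s(U)/\beta$. Hence

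$$\|\Pi\Psi_U\|\le\beta^{j/4}+Cj\beta^{-1/2}k^{1/(2j)}\|U\|_\diamond.$$

Insert this in (6), choosing $\beta$ so that $4\beta^{j/4}=\sigma_1-\sigma$. ■

**Lemma 11 (CCA and the Square Loss)** *Let $Y\in[-1,1]$ satisfy Assumption 1. Put $\eta=E[Y|X_1,X_2]$ and $\eta_v=E[Y|X_v]$. For $0<\rho<1$,*

$$E(\eta-\eta_v)^2\le2\epsilon,\qquad\mathcal E(\eta_1)\le8\epsilon,\qquad\|\eta_1-\Pi_\rho\eta_1\|^2\le2\epsilon\,\frac{1+\rho}{1-\rho}.$$

**Proof:** The first bound is Pinsker's inequality. The second follows from $\mathcal E(\eta_1)\le E(\eta_1-\eta_2)^2$.

For the third, let $f=\eta_1-\Pi_\rho\eta_1$. Let $g\in V_\rho^\perp$ solve $(1-P)g=f$, and put $g_2=E[g|X_2]$. Then $f=(g-g_2)+(g_2-Pg)$. The first term is orthogonal to functions of $X_2$, and the second to functions of $X_1$. Therefore

$$\|f\|^2=E[\eta f]=E[(\eta-\eta_2)(g-g_2)]+E[(\eta-\eta_1)(g_2-Pg)].$$

Expanding in canonical variates,

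$$E(g-g_2)^2=\langle g,(1-P)g\rangle\le\frac{\|f\|^2}{1-\rho^2},$$

$$E(g_2-Pg)^2=\langle g,(P-P^2)g\rangle\le\frac{\rho^2\|f\|^2}{1-\rho^2}.$$

Cauchy–Schwarz gives $\|f\|\le\sqrt{2\epsilon}\,(1+\rho)/\sqrt{1-\rho^2}$. ■

**Lemma 12 (Targets on the Cube)** *In Example 1, for every encoder $Z$ there is a coordinate pair $(s,s')$ of $(X_1,X_2)$ with $D(s|Z)\ge1-2I(Z:X_1)/d$. For $0<a<1/2$, the target $Y\in\{\pm1\}$ with $E[Y|X_1,X_2]=a(s+s')$ satisfies Assumption 1 with*

$$\epsilon=\frac{a^2(1-\rho_0^2)}{2(1-4a^2)}.$$

*For this target, the square loss regret is at least $2a^2(1+\rho_0)D(s|Z)$, and the $0/1$ regret is at least $\frac a2\big(1-\sqrt{1-D(s|Z)}\big)$.*

**Proof:** The coordinates $s_i$ of $X_1$ are independent. With Pinsker's inequality this gives

$$I(Z:X_1)\ge\sum_iI(Z:s_i)\ge\tfrac12\sum_i\big(1-D(s_i|Z)\big),$$

which proves the first claim.

For the target, $\eta_1=a(1+\rho_0)s$ and $E(\eta-\eta_1)^2=a^2(1-\rho_0^2)$. The negative entropy of a sign with mean $m$ has second derivative $1/(1-m^2)$. So the divergence between signs with means $m,m'\in[-2a,2a]$ is at most $(m-m')^2/(2(1-4a^2))$. This bounds $I(Y:X_2|X_1)$, and the other condition is symmetric.

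The square loss regret equals $a^2(1-\rho_0^2)+a^2(1+\rho_0)^2D(s|Z)$, and $D(s|Z)\le1$. The $0/1$ regret is at least

$$\tfrac12\big(E|\eta_1|-E|E[\eta_1|Z]|\big)=\tfrac12a(1+\rho_0)\big(1-E|E[s|Z]|\big),$$

and $E|E[s|Z]|\le\sqrt{1-D(s|Z)}$. ■

**Proof:** [of Theorem 2] The space $V_\rho$ has dimension at most $k$, and $\log(k^2+1)\le3jk^{1/j}$. By Lemma 6, it suffices to find, for each tuple $F$ of functions in $V_\rho$, a partition of entropy $O(k^{1/j})$ and distortion at most $\delta\mathcal E(F)$. Lemma 8 covers $\mathcal E(F)=0$, so normalize $\mathcal E(F)=1$.

*Choosing the partition.* Let $\zeta\in(0,1]$, to be fixed at the end. For $i\ge0$ put $\tau_i=2^{-i}\zeta k^{-1/j}$. Let the partition $Z_i$ minimize $D(F|Z)+\tau_iH(Z)$, with minimum value $J_i$.

Lemma 8 gives $J_0\le K_0:=Cj/(1-\gamma)$. Using $Z_i$ as a candidate for $\tau_{i+1}$ gives $J_{i+1}\le J_i-\tau_iH(Z_i)/2$. Hence $\sum_i\tau_iH(Z_i)\le2K_0$, and some $i\le2K_0/\zeta$ has $\tau_iH(Z_i)\le\zeta$. Write $Z=Z_i$ and $\tau=\tau_i$, and define $G,U$ as in Lemma 9. Then

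$$H(Z)\le2^{2K_0/\zeta}k^{1/j},\qquad\tau H(Z)\le\zeta,\qquad\tau k^{1/j}\le\zeta.$$

Also $\|U\|\le\sqrt{K_0}$ and $\sqrt{\mathcal E(G)}\le1+\sqrt{K_0}$. It remains to show $\|U\|^2\le\delta$.

*The residual has little weight on large eigenvalues.* Fix $\gamma^{2/j}<\sigma_1<\sigma_2<\rho^2$, and fix $t$ with $(\sigma_1/\sigma_2)^t\le1/2$. Let $Q$ project onto the eigenspaces of $P$ with eigenvalue greater than $\sigma_2$. By Lemmas 9 and 10,

$$\|QU\|\le\sigma_2^{-t}\|P^tU\|\le\tfrac12\|U\|+K_2\sqrt\zeta,\qquad K_2=2K_1\sigma_2^{-t}.$$

Fix a continuous $\varphi\ge0$ on $[0,1]$ that equals $1/(1-x)$ on $[0,\sigma_2]$ and vanishes on $[\rho^2,1]$. Then

$$\langle U,\varphi(P)(1-P)U\rangle\ge\|U\|^2-\|QU\|^2\ge\tfrac12\|U\|^2-2K_2^2\zeta.\tag{7}$$

*The residual has little weight on small eigenvalues.* The coordinates of $F$ lie in $V_\rho$, so $\varphi(P)F=0$. The left side of (7) thus equals $-\langle U,\varphi(P)(1-P)G\rangle$.

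Given $\alpha>0$, choose a polynomial $p$ within $\alpha$ of $\varphi$ on $[0,1]$. The polynomial $p(x)(1-x)$ vanishes at $1$, so it is a linear combination of the polynomials $1-x^m$. Apply Lemma 9 to each of these, and bound the approximation error using $\|(1-P)G\|^2\le\mathcal E(G)$. This gives

$$|\langle U,\varphi(P)(1-P)G\rangle|\le\big(\alpha\sqrt{K_0}+K_p\sqrt\zeta\big)\big(1+\sqrt{K_0}\big),\tag{8}$$

where $K_p$ depends only on $p$.

The constants $K_0$ and $K_2$ depend on neither $\alpha$ nor $\zeta$. Choosing first $\alpha$ and then $\zeta$ small enough, (7) and (8) give $\|U\|^2\le\delta$. These choices depend only on $\gamma,j,\rho,\delta$, which proves the upper bound.

*The converse.* If $\rho\le\gamma^{1/(j+1)}$, every coordinate $s$ of the $(k,j)$-cube lies in $V_\rho$ and has energy at most $1$. So (1) implies $D(s|Z)\le\delta$. Lemma 12 gives $I(Z:X_1)\ge(1-\delta)d/2$, and $d\ge jk^{1/j}/6$. ■

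**Proof:** [of Theorem 3] Let $R>R_j$. Choose $\rho\in(\gamma^{1/j},1)$ with $4/(1-\rho)<R$, and take the encoder of Theorem 2. Its square loss regret is $E(\eta-\eta_1)^2+D(\eta_1|Z)$. By (2) and Lemma 11, this is at most

$$\left[2+\left(\sqrt{\frac{2(1+\rho)}{1-\rho}}+\sqrt{8\delta}\right)^2\right]\epsilon.$$

The bracket tends to $4/(1-\rho)$ as $\delta\to0$. So a small enough $\delta$ makes the encoder $R$-accurate, and $B(k,R)=O(k^{1/j})$.

Conversely, let $Z$ be $R$-accurate on a cube with parameters $d,\rho_0$. Letting $a\to0$ in Lemma 12 gives $R\ge4D(s|Z)/(1-\rho_0)$. Hence

$$I(Z:X_1)\ge\frac d2\left(1-\frac{R(1-\rho_0)}4\right).$$

On the $(k,j)$-cube with $R<R_{j+1}$, this is at least $(1-R/R_{j+1})\,jk^{1/j}/12$. If $R<R_1$, take $\rho_0=\gamma$. The CCA dimension is then $1$ for every $d$, and the bound grows without limit. ■

**Proof:** [of Theorem 4] Apply Lemmas 8 and 6 to the range of $\Pi$, and bound the remainder $f-\Pi f$ by (3). This gives an encoder with at most $\exp(Cjk^{1/j})$ values such that

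$$D(f|Z)\le\frac{Cj}{1-\gamma}\,\mathcal E(f)\qquad\text{for every }f.\tag{9}$$

Summing over coordinates extends (9) to vector-valued functions.

Write $\mathbf X=(X_1,X_2)$. Let $u$, $u_1$ and $u_2$ be the square roots of the conditional densities of $Y$ given $\mathbf X$, $X_1$ and $X_2$, taken with respect to the law of $Y$. They are random unit vectors in a finite-dimensional subspace of $L^2$ of that law. Squared Hellinger distance is at most Kullback–Leibler divergence, so $E|u-u_v|^2\le\epsilon$. Hence $\mathcal E(u_1)\le E|u_1-u_2|^2\le4\epsilon$.

Given $Z$, draw a fresh $\tilde{\mathbf X}$ from the conditional law of $\mathbf X$. For any two-view predictor $g$, the rule $g(\tilde{\mathbf X})$ uses only $Z$ and independent randomness, so its loss is at least the best achievable from $Z$. Since $\tilde{\mathbf X}$ and $\mathbf X$ have the same law, its loss exceeds that of $g(\mathbf X)$ by at most the expected total variation distance between the conditional laws of $Y$ at $\mathbf X$ and at $\tilde{\mathbf X}$. That is at most

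$$E|u(\mathbf X)-u(\tilde{\mathbf X})|\le2\sqrt\epsilon+\sqrt{2D(u_1|Z)}.$$

Now (9) gives the upper bound.

For the converse, use Lemma 12 with $a=\frac12\sqrt{j\epsilon/(1-\gamma)}\le\frac14$. We have

$$1-\rho_0^2\le\frac{2\log(1/\gamma)}{j}\le\frac{4(1-\gamma)}{j},$$

so the target satisfies Assumption 1 with the given $\epsilon$. Since $I(Z:X_1)\le d/8$, the chosen coordinate has $D(s|Z)\ge3/4$. The $0/1$ regret is therefore at least $a/4$. ■
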